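# The Price of Convexity for Sparse Low-Threshold Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex classes of predictors, over arbitrary features, that represent every $r$-of-$k$ formula on $d$ variables with zero hinge loss. For $d$ polynomially larger than $k/\epsilon$, we determine up to constant factors the best sample complexity that such a class can have in a given dimension. The Winnow rate $rk\ln(d)/\epsilon^2$, attained in dimension $d$, cannot be improved in any dimension up to $d^{\sqrt k}$. It then decreases, and reaches $k\ln(d)/\epsilon^2$ in dimension $d^{\sqrt{rk}}$. We also determine the best rate of uniform convergence. It is quadratic in $k$ in every polynomial dimension, and meets the learning rate in dimension $d^{\sqrt{k/r}}$. The lower bounds use no computational assumptions.

**Keywords:** convex relaxations, Winnow, empirical risk minimization, uniform convergence, polynomial method

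## 1 Introduction

We consider $r$-of-$k$ formulas over instances $x\in\{0,1\}^d$. Such a formula is specified by a set $S$ of $k$ variables, and is true when at least $r$ of them equal one. The usual way to learn these formulas is to embed them in the convex class
$$\mathcal H_{k,\theta}=\{x\mapsto\langle w,x\rangle-\theta \;\mid\; w\in\mathbb R_+^d,\ \|w\|_1\le k\},\qquad \theta=r-\tfrac12 .$$
Littlestone (1988) showed that Winnow makes $O(rk\log d)$ mistakes on data that this class separates. Sabato, Shalev-Shwartz, Srebro, Hsu and Zhang (2015) obtained a sample complexity of $O(rk\log(d)/\epsilon^2)$ under the hinge loss in the agnostic case. They also proved two lower bounds: learning $\mathcal H_{k,\theta}$ takes $\Omega(rk/\epsilon^2)$ examples, and uniform convergence over it takes $\Omega(k^2/\epsilon^2)$ examples.

Both lower bounds concern the class $\mathcal H_{k,\theta}$. The formulas themselves number at most $d^k$, so exhaustive search learns them from $O(k\log(d)/\epsilon^2)$ examples. A factor of $r$ in learning, and of $k$ in uniform convergence, is therefore lost in the embedding.

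Are these losses due to a poor choice of embedding? One could add products of variables, or any other features, and replace the $\ell_1$ constraint by a better convex constraint. With one feature per formula both losses disappear. Do polynomially many features already help? Is there a small representation in which plain uniform convergence explains the Winnow rate?

We answer these questions for all feature maps and all convex constraints. For a real $s\ge1$, the best sample complexity of a convex class of dimension at most $d^s$ is of the order of $\ln(d)/\epsilon^2$ times the following quantity.

| Range of $s$ | Learning | Uniform convergence |
|---|---|---|
| $1\le s\le\sqrt{k/r}$ | $rk$ | $k^2/s^2$ |
| $\sqrt{k/r}\le s\le\sqrt k$ | $rk$ | $rk$ |
| $\sqrt k\le s\le\sqrt{rk}$ | $rk^2/s^2$ | $rk^2/s^2$ |
| $s\ge\sqrt{rk}$ | $k$ | $k$ |

Here $r\le k/2$ and $d\ge(k/\epsilon)^C$, for a universal constant $C$ that we do not optimize. Our contributions are:

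- We show that every convex class that represents the formulas with moderately bounded values shatters a large set with zero loss (Theorem 6, Section 4). In every dimension up to $d^{\sqrt k}$, this set has $\Omega(rk\ln d)$ points. Consequently, empirical risk minimization (ERM) can fail with fewer examples, even on noise-free data labeled by a formula (Corollary 15).
- We prove the lower bounds in the table (Theorems 13 and 16, Section 5). The uniform convergence bound needs no assumption on the size of the predictions. The bound for proper learners needs only one bounded predictor in the class, such as zero. The bound for improper learners assumes that the formulas are represented with values at most $d^c$, for a small constant $c$.
- We construct classes that attain every entry of the table (Theorem 4, Section 3).

As in Sabato et al., the lower bounds concern algorithms that compete with the convex class, which is what the standard analyses of ERM and mirror descent guarantee. They are not running-time lower bounds for arbitrary algorithms. We also leave open whether the bound on the values is needed for improper learners.

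### 1.1 Related Prior Work

The closest results are Theorems 17 and 21 of Sabato et al. (2015), the two lower bounds quoted above. Their proofs place a Hadamard matrix inside $\mathcal H_{k,\theta}$ and rely on linearity in $x$. The grouping of rows in our Lemma 9 follows their direct-sum construction.

Lower bounds that hold for all feature maps usually bound the dimension or the Euclidean margin needed to represent a class (Ben-David et al., 2002; Kamath et al., 2020; Chornomaz et al., 2024), or the approximation ratio of a surrogate loss (Daniely et al., 2014). In our problem an exact representation exists in dimension $d$, and the question is how many examples it costs. Chandrasekaran and Jordan (2013) studied the statistical cost of particular convex relaxations in denoising. Running Winnow over monomials, and the resulting weight-degree tradeoffs, were studied by Klivans and Servedio (2006) and Servedio et al. (2012).

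The passage from low dimension to low degree comes from work on approximate rank (Klivans and Sherstov, 2010; Sherstov, 2011), and the first step of Lemma 7 is a version of it. Planting a small instance on random coordinates is an idea used for linear programs by Chan et al. (2016). Approximate rank determines the dimension in which the formulas can be represented with values of constant size, which corresponds to the last row of the table. The other rows require showing that large values force a convex class to shatter many points. For this we use the degree bound of Paturi (1992), as extended by Nayak and Wu (1999).

## 2 Notations and Definitions

Throughout, $r$ and $k$ are integers with $1\le r\le k/2$, and $s\ge1$ is real. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $[n]=\{1,\dots,n\}$ and
$$\Lambda=k+\frac{rk^2}{k+s^2}.$$
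Up to constants, the two columns of the table are $\Lambda$ and $\Lambda+k^2/s^2$. Both are at most $2k^2$.

Let $\mathrm{lab}(t)=1$ for $t\ge r$ and $\mathrm{lab}(t)=-1$ otherwise. The formula of a $k$-set $S\subseteq[d]$ labels $x$ by $\mathrm{lab}(x(S))$, where $x(S)=\sum_{j\in S}x[j]$. A predictor is a function $h:\{0,1\}^d\to\mathbb R$, and its loss is $\ell(x,y,h)=[\frac12-yh(x)]_+$. We write $\ell_P(h)$ for the expected loss under a distribution $P$, and $\hat\ell(h)$ for the empirical loss.

A *witness* for $S$ is a predictor with $\mathrm{lab}(x(S))\,h(x)\ge\frac12$ for all $x$. A *relaxation* is a convex set $H$ of predictors that contains a witness for every $S$. It is *$B$-bounded* if the witnesses can be chosen with $\|h\|_\infty\le B$. Its *dimension* is that of its affine hull. Any convex set of linear predictors over $N$ features has dimension at most $N$. In particular, $\mathcal H_{k,\theta}$ is a $k$-bounded relaxation of dimension $d$.

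We use three sample complexities, each defined for i.i.d. samples:

- $m(H,\epsilon)$ is the least $m\ge1$ for which some algorithm, given $m$ examples, outputs $\hat h$ with $\mathbb E\,\ell_P(\hat h)\le\inf_{h\in H}\ell_P(h)+\epsilon$ for every $P$.
- $m_{\rm p}(H,\epsilon)$ is the same quantity for proper algorithms, which must output $\hat h\in H$.
- $m_{\rm u}(H,\epsilon)$ is the least $m$ for which $\mathbb E\sup_{h\in H}|\hat\ell(h)-\ell_P(h)|\le\epsilon$ for every $P$.

For compact $H$, ERM gives $m_{\rm p}(H,2\epsilon)\le m_{\rm u}(H,\epsilon)$.

### 2.1 Shattering

We say that $H$ *$\gamma$-shatters* $x_1,\dots,x_N$ *at level $\mu$* if for every $\sigma\in\{\pm1\}^N$ some $h_\sigma\in H$ satisfies $\sigma_i(h_\sigma(x_i)-\mu)\ge\gamma$ for all $i$. We will use the following consequence of Hölder's inequality:
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}.\tag{1}$$
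The next proposition collects standard arguments. Its use of convexity to obtain exact margins appears in Sabato, Srebro and Tishby (2010).

**Proposition 1** *Let $H$ be convex, $\gamma\le\frac12$ and $0<\epsilon\le\gamma/8$.*

*(a) Every $h\in H$ has $\|h\|_\infty\le m_{\rm u}(H,\epsilon)$.*

*(b) If $H$ $\gamma$-shatters $N$ points at some level, then $m_{\rm u}(H,\epsilon)\ge\gamma^2N/(16\epsilon^2)$.*

*(c) If $H$ $\gamma$-shatters $N$ points at level $0$, then $m(H,\epsilon)\ge\gamma^4N/(24\epsilon^2)$.*

**Proof** Let $\mathrm{clip}$ be the projection onto $[-\frac12,\frac12]$, and let $\zeta(v)=v+\mathrm{clip}(v)$. Then $\ell(x,-y,h)-\ell(x,y,h)=y\zeta(h(x))$.

Draw $m=m_{\rm u}(H,\epsilon)$ instances uniformly from $x_1,\dots,x_N$, with independent uniform labels. Let $Z_i$ be the sum of the labels seen at $x_i$. Flipping all labels preserves the law of the sample. This fact and Eq. (1) give, respectively,
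$$2\epsilon\ge\frac1m\,\mathbb E\sup_{h\in H}\Big|\sum_iZ_i\,\zeta(h(x_i))\Big|,\qquad \mathbb E|Z_i|\ge\frac{m/N}{\sqrt{1+3m/N}}.$$
With $N=1$ we get $|h(x)|\le2\epsilon\sqrt{1+3m}\le m$, which is (a). For (b), compare $h_\sigma$ and $h_{-\sigma}$, where $\sigma_i$ is the sign of $Z_i$. Since $\zeta$ has slope at least one, the supremum is at least $\gamma\sum_i|Z_i|$. Hence $2\epsilon\ge\gamma/\sqrt{1+3m/N}$, and (b) follows.

For (c), the convex hull of the vectors $(h_\sigma(x_i))_i$ has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^N$. Draw $\sigma$ uniformly. Let the instance be uniform on the $N$ points, and let the label at $x_i$ have mean $\beta\sigma_i$, where $\beta=4\epsilon/\gamma\le\frac12$. Some $h\in H$ takes the values $\gamma\sigma_i$, and its loss is $\frac12-\beta\gamma$.

Suppose that $m\le\gamma^4N/(24\epsilon^2)$. The laws of the sample under two values of $\sigma$ that differ in one coordinate have KL divergence at most $3m\beta^2/N$. By Pinsker's inequality, their total variation distance is at most $\gamma$. Thus $\mathbb E[\sigma_i\,\mathrm{clip}(\hat h(x_i))]\le\gamma/2$ for every algorithm. Since $\ell(x,y,h)\ge\frac12-y\,\mathrm{clip}(h(x))$, the expected excess loss is at least $\beta\gamma/2=2\epsilon$. ∎

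### 2.2 Polynomial Tools

For an integer $D\ge1$, let $\Phi(\psi)=\big(\frac{\sin(D\psi/2)}{D\sin(\psi/2)}\big)^2$ be the normalized Fejér kernel. For $\alpha\in[0,\pi]$, the function $\Phi(\psi-\alpha)+\Phi(\psi+\alpha)$ is an even trigonometric polynomial. It therefore equals $F_{D,\alpha}(\cos\psi)$ for a polynomial $F_{D,\alpha}$ of degree less than $D$. The bounds $2v/\pi\le\sin v\le v$ on $[0,\pi/2]$ give, for $\psi\in[0,\pi]$,
$$0\le F_{D,\alpha}(\cos\psi)\le2\min\Big\{1,\frac{\pi^2}{D^2(\psi-\alpha)^2}\Big\}\le\frac{35}{(1+D|\psi-\alpha|)^2}.\tag{2}$$
Moreover, $F_{D,\alpha}(\cos\alpha)\ge1$, and $F_{D,\alpha}(\cos\psi)\ge4/\pi^2$ whenever $|\psi-\alpha|\le\pi/D$.

To work on $[0,k]$, set $\varphi(t)=\arccos(1-2t/k)$, so that $\varphi'(t)=1/\sqrt{t(k-t)}$. The kernel centered at $t$ is the polynomial
$$\kappa_t(t')=F_{D,\varphi(t)}(1-2t'/k).$$

**Proposition 2 (Nayak and Wu, 1999, a special case of Theorem 1.1)** *Let $Q$ be a polynomial with values in $[0,1]$ on $\{0,\dots,k\}$. If $Q(t)\ge\frac23$ and $Q(t-1)\le\frac13$ for some $t\in[k]$, then $\deg Q\ge c\sqrt{t(k-t+1)}$.*

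We need a version for small jumps.

**Lemma 3** *Let $\deg Q\le D$ and $t\in[k]$, and set $\lambda=D/\sqrt{t(k-t+1)}$.*

*(a) If $0\le Q\le M$ on $\{0,\dots,k\}$, then $|\sqrt{Q(t)}-\sqrt{Q(t-1)}|\le C\lambda\sqrt M$.*

*(b) If $|Q|\le M$ on $\{0,\dots,k\}$, then $|Q(t)-Q(t-1)|\le C\lambda M$.*

**Proof** For (a), assume $M=1$. Write $\sqrt{Q(t)}=\sin(\alpha/2)$ and $\sqrt{Q(t-1)}=\sin(\psi/2)$, with $\alpha,\psi\in[0,\pi]$. We may assume $\alpha\ne\psi$. Let $D'=\lceil10/|\alpha-\psi|\rceil\le14/|\alpha-\psi|$, and let $Q_1=\frac12F_{D',\alpha}(1-2Q)$.

On $\{0,\dots,k\}$ the polynomial $Q_1$ takes values in $[0,1]$, with $Q_1(t)\ge\frac12$ and $Q_1(t-1)\le\frac1{10}$. Proposition 2 applies to $1-(1-Q_1)^2$, whose degree is at most $2D'D$. This gives $|\alpha-\psi|\le C\lambda$, and (a) follows. For (b), apply (a) to $Q+M$. ∎

## 3 Upper Bounds

We first show what additional dimensions can achieve.

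**Theorem 4** *Let $d\ge\max\{k,3\}$ and $\epsilon\in(0,1)$. There are relaxations $H$ and $H'$ of dimension at most $d^s$ with*
$$m_{\rm p}(H,\epsilon)\le\frac{C\Lambda\ln d}{\epsilon^2},\qquad m_{\rm u}(H',\epsilon)\le\frac{C(\Lambda+k^2/s^2)\ln d}{\epsilon^2}.$$
*Each is $Ck$-bounded and contains a predictor with $\|h\|_\infty\le k$.*

The witnesses will be polynomials in $x(S)$ that are steep at the threshold and nearly flat elsewhere.

**Lemma 5** *For every integer $1\le D\le3\sqrt{rk}$ there is a non-decreasing polynomial $g$ of degree less than $2D$ such that $g(r-1)=-\frac12$, $g(r)=\frac12$, and $|g|\le C(\sqrt{rk}/D+k/D^2)$ on $[0,k]$.*

**Proof** Let $g(t)=-\frac12+\int_{r-1}^t\kappa_r^2\big/\int_{r-1}^r\kappa_r^2$. On $[r-\frac12,r]$ we have $|\varphi(t)-\varphi(r)|\le1/\sqrt{rk}\le\pi/D$, so the denominator is at least $c$. Substitute $\psi=\varphi(t)$, and use Eq. (2) and $\sin\psi\le\sin\varphi(r)+|\psi-\varphi(r)|$. This gives
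$$\int_0^k\kappa_r^2\le Ck\int_0^\infty\frac{\sin\varphi(r)+v}{(1+Dv)^4}\,dv\le C\Big(\frac{\sqrt{rk}}D+\frac k{D^2}\Big).\qquad∎$$

**Proof (of Theorem 4)** Suppose that a class lies in the convex hull of $N$ predictors bounded by $B\ge\frac12$. Then symmetrization, contraction and Massart's lemma give
$$m_{\rm u}\le CB^2\ln(2N)/\epsilon^2.\tag{3}$$
In the first two cases below, $H'$ is the convex hull of zero and the specified witnesses. These have degree at most $s-1$ in $x$, so the dimension is at most $d^s$.

*Case 1: $s\ge4\sqrt k$.* Apply Lemma 5 with $D=\lfloor\min\{s/2,2\sqrt{rk}\}\rfloor\ge\sqrt k$, and take the witnesses $g(x(S))$. There are at most $d^k$ of them, and they are bounded by $C(1+\sqrt{rk}/s)$. Eq. (3) gives $m_{\rm u}\le C\Lambda\ln(d)/\epsilon^2$.

*Case 2: $2\le s<4\sqrt k$.* Let $D=\lfloor\min\{s/2,\sqrt{k/r}\}\rfloor$ and $q=2D^2$. Lemma 5 with $(1,q)$ in place of $(r,k)$ gives a non-decreasing $g$ with $g(1)-g(0)=1$ and $|g|\le C$ on $[0,q]$. The function $G(p)=\mathbb E\,g(\mathrm{Bin}(q,p))$ is a polynomial of degree less than $2D$, and is non-decreasing on $[0,1]$. For $p\le r/k$,
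$$G'(p)\ge q(1-p)^{q-1}\ge e^{-4}q.$$
Let $\Delta$ and $\mu$ be the difference and the average of $G(r/k)$ and $G((r-1)/k)$. Then $\Delta\ge e^{-4}q/k$, and $(G(x(S)/k)-\mu)/\Delta$ is a witness for $S$.

This witness is the average over $a\in S^q$ of the predictors $(g(\sum_lx[a_l])-\mu)/\Delta$. Over all $S$ there are at most $d^q$ such predictors, each bounded by $Ck/q$. Eq. (3) gives $m_{\rm u}\le C(k^2/q)\ln(d)/\epsilon^2$. Finally, $k^2/q\le C(rk+k^2/s^2)$ and $rk\le17\Lambda$.

*Case 3: $s<2$.* Take $H'=\mathcal H_{k,\theta}$, which is the convex hull of $d+1$ predictors bounded by $k$.

It remains to choose $H$. If $s\ge4\sqrt k$, take $H=H'$ and use ERM. Otherwise take $H=\mathcal H_{k,\theta}$. Corollary 5 of Sabato et al. (2015) states that the averaged iterate of unnormalized exponentiated gradient has expected excess loss at most $\sqrt{16rk\ln(d)/m}+4k\ln(d)/m$, for $m\ge4k\ln(d)/r$.

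Their iterates may violate the norm bound, but this is easily repaired. The underlying regret bound telescopes the unnormalized relative entropy between the comparator $u$ and the iterate $w$. Scaling $w$ by $\beta=k/\|w\|_1<1$ changes this quantity by $\|u\|_1\ln(1/\beta)+k(1-1/\beta)\le0$. Scaling after each update that violates the norm bound therefore keeps the guarantee and makes the algorithm proper. ∎

## 4 Shattering by Convex Relaxations

The following theorem is the source of our lower bounds.

**Theorem 6** *Let $B\ge1$ and $d\ge(kB)^C$. Every $B$-bounded relaxation of dimension at most $d^s$ $\frac12$-shatters at least $c\Lambda\ln d$ points at level $0$.*

The proof has three stages. Section 4.1 shows that $H$ simulates, on any small set of instances, the class with witnesses $g(x(S))$ for a single polynomial $g$ of degree $O(s)$. Section 4.2 shows that mixtures of these witnesses shatter many points wherever a smoothed version of $g$ is steep. Section 4.3 shows that a low-degree polynomial with a jump at the threshold must be steep in this sense. Section 4.4 combines the three.

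We assume from now on that $d$ is even. Otherwise we fix one variable to zero and replace $s$ by $2s$, which affects only constants.

### 4.1 From Low Dimension to Low Degree

A *pattern* of width $n$ is a matrix $u\in\{0,1\}^{k\times n}$. A *selector* $b\in[n]^k$ picks one entry in each row, and we write $u(b)=\sum_lu[l,b_l]$. Patterns play the role of instances, and selectors play the role of formulas.

**Lemma 7** *Let $d\ge C$, $R=d^{1/40}$, $k\le R$ and $1\le B\le R$. Let $H$ be a $B$-bounded relaxation of dimension at most $d^s$. There is a polynomial $g$ of degree at most $10s$ with*
$$\tfrac14\le\mathrm{lab}(t)\,g(t)\le2B\qquad(t=0,\dots,k)\tag{4}$$
*and with the following property. For any $N\le R$ patterns $u_1,\dots,u_N$ of width $n\le R$, there are instances $x_1,\dots,x_N$ and predictors $f_b\in H$, $b\in[n]^k$, such that for all $i$ and $b$,*
$$|f_b(x_i)-g(u_i(b))|\le\tfrac1{100},\qquad \mathrm{lab}(u_i(b))\,f_b(x_i)\ge\tfrac12.\tag{5}$$

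**Proof** Let $\eta=1/300$. For $a\in[d]^k$, let $h_a\in H$ be a witness, bounded by $B$, for a $k$-set that contains the entries of $a$. Choose it to depend only on the set of entries.

Call $x$ *balanced* if it has $d/2$ ones, and write $\xi=2x-\mathbf 1$. For balanced $x$, uniform $a$, and $z\in\{0,1\}^k$ of weight $t$, define
$$g_x(t)=\mathbb E_a\big[h_a(x)\;\big|\;x[a_l]=z_l\text{ for all }l\big].$$
By symmetry, this depends on $z$ only through $t$. Under the conditioning, $a$ has a repeated entry with probability at most $k^2/d$. Thus $\mathrm{lab}(t)g_x(t)\ge\frac12-2Bk^2/d\ge\frac13$.

*Step 1: most $g_x$ are close to low degree.* Let $\chi_{x,j}(a)=\prod_{l\le j}\xi[a_l]$ and $\hat g_x(j)=\mathbb E_a[h_a(x)\chi_{x,j}(a)]$. For balanced $x$,
$$g_x(t)=\mathbb E_a\Big[h_a(x)\prod_l\big(1+(2z_l-1)\xi[a_l]\big)\Big]=\sum_{j=0}^k\hat g_x(j)\,e_j(2z-\mathbf 1).$$
Here $e_j$ is the elementary symmetric polynomial. The factor $e_j(2z-\mathbf 1)$ is a polynomial of degree $j$ in $t$, and is at most $k^j$ in absolute value.

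The matrix $(h_a(x))_{a,x}$ has rank at most $d^s+1$. Hence the functions $a\mapsto h_a(x)$ lie in a subspace $U$ of $L^2([d]^k)$ of at most this dimension, where $[d]^k$ carries the uniform probability measure. If $\Pi$ is the orthogonal projection onto $U$, then $|\hat g_x(j)|\le B\|\Pi\chi_{x,j}\|$.

Let $x$ be uniform on the whole cube, let $j\ge1$, and set $K(a,a')=\mathbb E_x[\chi_{x,j}(a)\chi_{x,j}(a')]$. This kernel is symmetric and non-negative. By Khintchine's inequality,
$$\mathbb E_{a'}K(a,a')\le\mathbb E_x\Big|\frac1d\sum_i\xi[i]\Big|^j\le(k/d)^{j/2}.$$
For a unit vector $\psi$, the inequality $2\psi(a)\psi(a')\le\psi(a)^2+\psi(a')^2$ now gives $\mathbb E_x\langle\psi,\chi_{x,j}\rangle^2\le(k/d)^{j/2}$.

Sum over an orthonormal basis of $U$, and condition on $x$ being balanced, an event of probability at least $1/(d+1)$. For uniform balanced $x$ we obtain $\mathbb E\,\hat g_x(j)^2\le4B^2d^{s+1}(k/d)^{j/2}$. Since $k^{5/4}d^{-1/4}\le d^{-1/5}$,
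$$\mathbb E\sum_{j>10s}k^j|\hat g_x(j)|\le2Bd^{(s+1)/2}\sum_{j>10s}d^{-j/5}\le\frac{4B}d .$$
So for at least half of the balanced $x$, the function $g_x$ is within $\eta$ of a polynomial of degree at most $10s$.

Partition $[-B,B]^{k+1}$ into at most $(601B)^{k+1}$ cells of side at most $\eta$. Among the instances just found, let $\mathcal X$ be those whose $g_x$ falls in the most popular cell. Then $|\mathcal X|\ge2^de^{-R^2}$, and a single polynomial $g$ of degree at most $10s$ is within $2\eta$ of $g_x$ for all $x\in\mathcal X$. This $g$ satisfies Eq. (4).

*Step 2: defining the predictors.* Let $\Gamma=\lceil R^5\rceil$. Draw independent uniform coordinates $V[l,j,e]\in[d]$ for $l\in[k]$, $j\in[n]$ and $e\in[\Gamma]$. Their number is $v=kn\Gamma\le2R^7$. Let $f_b$ be the average of $h_a$ over the $\Gamma^k$ tuples
$$a=(V[1,b_1,e_1],\dots,V[k,b_k,e_k]),\qquad e_1,\dots,e_k\in[\Gamma].$$
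By convexity, $f_b\in H$.

Fix a pattern $u$. Say that $x$ *extends* $u$ if $x[V[l,j,e]]=u[l,j]$ for all $l,j,e$. For a fixed $x\in\mathcal X$ this has probability $2^{-v}$. Conditioned on it, the coordinates remain independent, and $f_b(x)$ has mean $g_x(u(b))$.

The value $f_b(x)$ depends on $k\Gamma$ coordinates, each of which changes it by at most $2B/\Gamma$. By McDiarmid's inequality and a union bound, the conditional probability that $|f_b(x)-g_x(u(b))|>\eta$ for some $b$ is at most $2n^ke^{-\eta^2R^2/2}\le R^{-2}$. Call an extension *bad* if this happens.

*Step 3: finding the instances.* Let $Y$ be $2^v$ times the fraction of $x\in\mathcal X$ that extend $u$. Let $Y'$ be $2^v$ times the fraction that are bad extensions. Over the choice of $V$ we have $\mathbb EY=1$ and $\mathbb EY'\le R^{-2}$.

Two balanced instances $x,x'$ both take a given value on a fraction $(1+\langle\xi,\xi'\rangle/d)/4$ of the coordinates. For independent uniform $x,x'\in\mathcal X$, it follows that
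$$\mathbb EY^2=\mathbb E\Big(1+\frac{\langle\xi,\xi'\rangle}d\Big)^v\le\Big(\mathbb E\,e^{\langle\xi,\xi'\rangle/\sqrt d}\Big)^{v/\sqrt d}\le e^{(R^2+1/2)v/\sqrt d}\le1+R^{-10}.$$
The first inequality uses Jensen's inequality. The second uses the density of $\mathcal X$, together with the bound $e^{1/2}$ on the inner expectation when $x$ is uniform on the whole cube.

By Chebyshev's and Markov's inequalities, $Y>\frac12>Y'$ with probability at least $1-3R^{-2}$. In that event $u$ has an extension in $\mathcal X$ that is not bad. The entries of $V$ are distinct with probability at least $1-v^2/d$.

We can therefore fix a $V$ with distinct entries for which every $u_i$ has such an extension $x_i$. The first part of Eq. (5) holds with error $3\eta$. The second holds because $f_b$ averages witnesses for sets $S$ with $x_i(S)=u_i(b)$. ∎

### 4.2 Shattering with a Polynomial

Fix a polynomial $g$ that satisfies Eq. (4), and let
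$$A=\min\Big\{\max_{0\le t<r}|g(t)|,\ \max_{r\le t\le k}|g(t)|\Big\}\ge\tfrac14,$$
where $t$ ranges over integers. We say that $g$ *realizes* $(v_-,v_+)$ on patterns $u_1,\dots,u_N$ if for every $\sigma\in\{\pm\}^N$ there is a random selector $b$ with $\mathbb E\,g(u_i(b))=v_{\sigma_i}$ for all $i$. When Lemma 7 applies, the predictor $\mathbb Ef_b\in H$ takes these values up to an error of $1/100$.

Let $L\ge1$ be an integer. We begin with a single row. The next lemma is a form of classical random access coding (Ambainis et al., 2002), which we prove by the fourth moment method (Berger, 1997).

**Lemma 8** *Let $0<\delta\le\frac12$, and let $p_-,p_+\in[\frac14,\frac34]$ satisfy $|p_+-p_-|\le\delta$. There is a binary matrix with $N\ge L/(25\delta^2)$ rows and at most $2^L\delta^{-8}$ columns, such that the convex hull of the columns contains $\{p_-,p_+\}^N$.*

**Proof** If $\delta>2/7$, take all of $\{0,1\}^L$ as columns. Otherwise let $\nu=\lfloor4/(49\delta^2)\rfloor$ and $N=\nu L$. Let $\xi\in\{\pm1\}^\nu$ have four-wise independent uniform coordinates and support of size at most $(2\nu)^4$. Such a vector is obtained from a random cubic polynomial over a binary field.

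Consider the vectors $(\pm\xi,\dots,\pm\xi)\in\{\pm1\}^N$, over the support of $\xi$ and all $2^L$ choices of signs. By Eq. (1), their largest inner product with $\alpha=(\alpha_1,\dots,\alpha_L)\in(\mathbb R^\nu)^L$ is at least
$$\sum_j\mathbb E|\langle\xi,\alpha_j\rangle|\ge\sum_j\frac{\|\alpha_j\|_2}{\sqrt3}\ge\frac{\|\alpha\|_1}{\sqrt{3\nu}}.$$
Their convex hull thus contains the centered cube of radius $1/\sqrt{3\nu}$. Map signs to bits, and add the all-zero and all-one columns. By giving these two columns a total weight of one half, we obtain the cube with center $p\mathbf 1$ and radius $1/(4\sqrt{3\nu})\ge\delta/2$, for any $p\in[\frac14,\frac34]$. ∎

A *window* is a function
$$G(p)=\mathbb E\,g\big(t_0+\tau\cdot\mathrm{Bin}(q,p)\big),$$
where $t_0\ge0$ and $\tau,q\ge1$ are integers with $t_0+\tau q\le k$. A window varies only $\tau q$ rows, so it can be used on many disjoint groups of rows.

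**Lemma 9** *For every window $G$, and all $p_\pm,\delta$ as in Lemma 8, the polynomial $g$ realizes $(G(p_-),G(p_+))$ on at least $kL/(100\,\tau q\,\delta^2)$ patterns of width at most $2^L\delta^{-8}$.*

**Proof** Complementing all entries replaces $g(t)$ by $g(k-t)$, $t_0$ by $k-t_0-\tau q$, and $p$ by $1-p$. The argument below uses no property of $g$, so we may assume $t_0\le k/2$.

Reserve $t_0$ rows, which are all ones in every pattern. From the remaining rows form $\lfloor(k-t_0)/(\tau q)\rfloor\ge k/(4\tau q)$ groups of $\tau q$ rows. In pattern $(j,i)$, every row of group $j$ equals row $i$ of the matrix of Lemma 8, and all other unreserved rows are zero.

Given signs $\sigma_{j,i}$, Lemma 8 provides for each $j$ a distribution on columns with mean $(p_{\sigma_{j,i}})_i$. Draw $q$ independent columns from it, and select each in $\tau$ rows of group $j$. Select arbitrarily outside the groups. On pattern $(j,i)$, the selected sum is distributed as $t_0+\tau\,\mathrm{Bin}(q,p_{\sigma_{j,i}})$. ∎

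The two realized values need not have opposite signs. The next lemma centers them at zero, and exchanges margin for additional patterns.

**Lemma 10** *Suppose that $g$ realizes $(\mu-\gamma,\mu+\gamma)$ on $N$ patterns of width $n$. If $J\ge2$ is an integer with $(J-1)A\ge|\mu|$, then $g$ realizes $(-\gamma/J,\gamma/J)$ on $JN$ patterns of width $2Jn$.*

**Proof** Let $o_t$ be the pattern of width $n$ whose first $t$ rows are ones and whose other rows are zeros. Then $o_t(b)=t$ for every $b$. By the definition of $A$, there are $t',t''\in\{0,\dots,k\}$ and $p\in[0,1]$ with
$$p\,g(t')+(1-p)\,g(t'')=-\mu/(J-1).$$
The new pattern $(j,i)$ consists of $J$ blocks side by side. Block $j$ is $(u_i,u_i)$, and every other block is $(o_{t'},o_{t''})$.

Given signs $\sigma_{j,i}$, choose a block $j'$ uniformly. Choose its left half with probability $p$ and its right half otherwise. Within that half, draw the selector for the signs $(\sigma_{j',i})_i$. The expected value on pattern $(j,i)$ is
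$$\frac{\mu+\sigma_{j,i}\gamma}J-\frac{J-1}J\cdot\frac\mu{J-1}=\frac{\sigma_{j,i}\gamma}J.\qquad∎$$

### 4.3 Growth Near the Threshold

We now use the degree of $g$. Let $D\ge\max\{\deg g,\sqrt k\}$ be an integer, and set
$$W=\sqrt{rk}/D\le\sqrt r .$$
Roughly, $W$ is the shortest distance over which a bounded polynomial of degree $D$ can change substantially near $r$. Throughout this subsection we assume $W\ge W_0$, for a sufficiently large universal constant $W_0$.

Let $I=[r/2,3r/2]$. On $I$ we have $t(k-t)\ge rk/8$, so $D\varphi'\le3/W$. For polynomials of degree at most $2D$ and steps inside $I$, Lemma 3 therefore holds with $\lambda\le6/W$.

Since $g$ may be much larger far from the threshold than near it, we measure it with a weight. Define
$$\omega(t)=1+D|\varphi(t)-\varphi(r)|,\qquad M_0=\max_{t\in\{0,\dots,k\}}\frac{|g(t)|}{\omega(t)^2}.$$

**Lemma 11** *(a) For integers $t-1,t\in I$, we have $|g(t)-g(t-1)|\le CM_0\,\omega(t)^2/W$.*

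*(b) $M_0\min\{A,W\}^2\ge cW^3$. In particular, $M_0\ge cW$ and $M_0\min\{M_0,A\}\ge cW^2$.*

**Proof** (a) We have $\omega(t')\le\omega(t)(1+D|\varphi(t')-\varphi(t)|)$. Eq. (2) thus gives $|g\kappa_t|\le35M_0\omega(t)^2$ on $\{0,\dots,k\}$. Writing $\nabla Q=Q(t)-Q(t-1)$,
$$\kappa_t(t)\,\nabla g=\nabla(g\kappa_t)-g(t-1)\,\nabla\kappa_t .$$
Apply Lemma 3(b) to $g\kappa_t$ and to $\kappa_t$. The claim follows because $\kappa_t(t)\ge1$ and $|g(t-1)|\le4M_0\omega(t)^2$.

(b) By Eq. (4), $g$ has a root $z\in(r-1,r)$. The polynomial $f(t)=g(t)/(t-z)$ is positive on $\{0,\dots,k\}$, and $f(r)\ge\frac14$. We claim that
$$f(t)\le CM_0\,\omega(t)^2/W\qquad\text{for }t\in\{0,\dots,k\}\setminus\{r-1,r\}.$$
This is immediate if $|t-z|\ge W$. Otherwise, let $t'\in\{r-1,r\}$ lie on the other side of $z$, so that $|t-t'|\le2|t-z|$. The points between $t$ and $t'$ lie in $I$ and have $\omega\le7$. By (a), $|g(t)|\le|g(t)-g(t')|\le CM_0|t-z|/W$, which proves the claim.

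Let $Q=f\kappa_r\ge0$. By Eq. (2), $Q\le CM_0/W$ on $\{0,\dots,k\}\setminus\{r-1,r\}$. If the maximum of $Q$ on $\{0,\dots,k\}$ is attained at $r-1$ or $r$, then Lemma 3(b) shows that $Q(r-2)$ or $Q(r+1)$ is at least half of it. Hence $Q\le CM_0/W$ on all of $\{0,\dots,k\}$. Since $Q(r)\ge\frac14$, we get $M_0\ge cW$. This proves (b) when $A\ge W$.

Suppose that $A<W$, and let $j=\lceil32A\rceil\le36A$. Choose $t\in\{r-1-j,\ r+j\}$ on the side of the threshold where $|g|\le A$. Then $t\in I$, because $r\ge W^2$, and $Q(t)\le2A/j\le\frac1{16}$. So $\sqrt Q$ drops by at least $\frac14$ within $j+1$ steps of $r$. By Lemma 3(a), each step changes $\sqrt Q$ by at most $C\sqrt{M_0/W^3}$. Therefore $M_0A^2\ge cW^3$. ∎

Let $t^*$ attain the maximum that defines $M_0$, and let $t_1\in\{r-1,r\}$ have the opposite label. Set
$$M=|g(t^*)|=M_0\,\omega(t^*)^2,\qquad a=\min\{M,A\},\qquad\rho=|t^*-t_1|\ge1 .$$
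Since $\omega(t_1)\le1+3/W$, we have
$$|g(t_1)|\le M_0\,\omega(t_1)^2\le\tfrac32M,\qquad|g(t^*)-g(t_1)|\ge M.\tag{6}$$
Also $\omega(t^*)\ge D|\varphi(t^*)-\varphi(t_1)|$, and $\varphi'\ge1/\sqrt{k(r+\rho)}$ between these two points. This gives the first inequality below, and the second then follows from Lemma 11(b):
$$\omega(t^*)^2\ge\frac{\rho\min\{\rho,r\}}{2W^2},\qquad Ma\ge c\,\rho\min\{\rho,r\}.\tag{7}$$
We can now find a steep window.

**Lemma 12** *There are a window $G$ and points $p_1,p_2\in[\frac14,\frac34]$, with $|p_1-p_2|\ge1/k$, such that*
$$|G(p_1)|,|G(p_2)|\le2M,\qquad|G(p_1)-G(p_2)|\ge\frac M2,\qquad\frac{Ma}{\tau q\,(p_1-p_2)^2}\ge cW^2 .$$

**Proof** Let $\beta\le\frac12$ be a small universal constant, fixed below, and take $W_0\ge1/\beta$. Let $q_0=2\lfloor\beta^2W^2\rfloor$, so that $\beta^2W^2\le q_0\le r/2$.

*Case 1: $\rho\ge q_0/4$.* Take $t_0=\min\{t_1,t^*\}$, $\tau=\rho$, $q=1$, and $(p_1,p_2)=(\frac14,\frac34)$. The window interpolates linearly between $g(t_1)$ and $g(t^*)$, so Eq. (6) gives the first two claims. By Eq. (7), the ratio in the third is $4Ma/\rho\ge c\min\{\rho,r\}\ge cq_0/4$.

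*Case 2: $\rho<q_0/4$.* Take $q=q_0$, $\tau=1$, $t_0=t_1-q/2$, $p_1=\frac12$ and $p_2=\frac12+(t^*-t_1)/q$. The variable $T=t_0+\mathrm{Bin}(q,p_i)$ takes values in $I$. Its mean $t$ equals $t_1$ for $i=1$ and $t^*$ for $i=2$.

Between $t$ and $T$ we have $\omega\le\omega(t)(1+3|T-t|/W)$. Summing Lemma 11(a) and using $M_0\omega(t)^2\le\frac32M$ gives
$$|g(T)-g(t)|\le CM\,\frac{|T-t|}W\Big(1+\frac{3|T-t|}W\Big)^2 .$$
Since $\mathbb E(T-t)^4\le Cq^2$ and $\sqrt q\le\sqrt2\beta W$, it follows that $|G(p_i)-g(t)|\le C\beta M$. This constant does not depend on $\beta$, so we can fix $\beta$ to make the error at most $M/4$. Eq. (6) now gives the first two claims. By Eq. (7), the ratio in the third is $Ma\,q/\rho^2\ge cq_0$. ∎

### 4.4 Combining the Three Stages

**Proof (of Theorem 6)** Take $g$ from Lemma 7. Let $D=\lceil\max\{10s,\sqrt k\}\rceil$, $W=\sqrt{rk}/D$ and $L=\lfloor\frac1{80}\log_2d\rfloor$. Then $\Lambda\le Ck(1+W^2)$, so it suffices to shatter $ck(1+W^2)L$ points.

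All patterns below have width at most $2^L(kB)^{10}$, and we never need to keep more than $k^2L$ of them. Both numbers are at most $d^{1/40}$, so Lemma 7 applies to them. There are three cases.

*Case 1: $W<W_0$.* Here the formulas themselves suffice. Reserve $r-1$ variables that always equal one. Form $k-r+1\ge k/2$ groups of variables, each indexed by $\{0,1\}^L$. In instance $(j,i)$, each variable of group $j$ equals the $i$th bit of its index, and the other unreserved variables are zero. Every labeling of these instances is given by a formula that consists of the reserved variables and one variable from each group. The witnesses thus $\frac12$-shatter at least $kL/2$ points.

*Case 2: $W\ge W_0$ and $A\ge16$.* Since $M\ge cW$, we have $a\ge16$. Take $G,p_1,p_2$ from Lemma 12, and set
$$K=\lfloor a/16\rfloor\ge a/32,\qquad J=\lceil1+2M/a\rceil\le4M/a,\qquad\delta=|p_1-p_2|/K .$$
By the intermediate value theorem, the interval between $p_1$ and $p_2$ can be cut into $K$ pieces so that the values of $G$ at the endpoints form an arithmetic progression. One piece has length at most $\delta$. The values of $G$ at its ends are $\mu\pm\gamma$, with $|\mu|\le2M$ and $\gamma\ge M/(4K)$.

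By Lemmas 9 and 10, $g$ realizes $(-\gamma/J,\gamma/J)$, where $\gamma/J\ge a/(16K)\ge1$. The number of patterns is at least
$$J\cdot\frac{kL}{100\,\tau q\,\delta^2}\ \ge\ c\,kL\,\frac{Ma}{\tau q\,(p_1-p_2)^2}\ \ge\ c\,kLW^2 .$$
Their width is at most $2J\cdot2^L\delta^{-8}$, where $J\le B$ and $1/\delta\le kB$ by Eq. (4). By Eq. (5), the predictors $\mathbb Ef_b$ shatter the corresponding instances at level $0$ with margin at least $0.99$.

*Case 3: $W\ge W_0$ and $A<16$.* Now Lemma 11(b) gives $M_0\ge cW^3$. In particular $M\ge34$, so $t_1$ lies on the side of the threshold where $|g|\le A<16$. We also have $\omega(t^*)^2/\rho\ge1/(2W)$. This follows from $\omega\ge1$ if $\rho\le W$, and from Eq. (7) otherwise. Hence $M/\rho\ge cW^2$.

Repeat the construction of Lemma 9 with $t_0=\min\{t_1,t^*\}\le k/2$, $\tau=\rho$ and $q=1$, using the matrix whose columns are all of $\{0,1\}^L$. This gives at least $kL/(4\rho)$ patterns $u_i$ of width $2^L$. On these patterns, every assignment of sums from $\{t_1,t^*\}$ is attained by a single selector.

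Let $J=\lfloor M/17\rfloor$. Let pattern $(j,i)$ consist of $J$ blocks, where block $j$ is $u_i$ and the others are $o_{t_1}$. Given a labeling, choose in each block the selector whose sums have the required labels, and let $h\in H$ be the average of the $J$ predictors $f_b$.

At a point with label $\mathrm{lab}(t_1)$, all $J$ sums equal $t_1$, so $h$ has margin at least $\frac12$ by the second part of Eq. (5). At a point with label $\mathrm{lab}(t^*)$, one sum equals $t^*$ and the rest equal $t_1$. The margin there is at least $M/J-16-\frac1{100}\ge\frac12$. The number of points is at least $JkL/(4\rho)\ge ckLW^2$. ∎

## 5 Lower Bounds

We now derive the lower bounds in the table. For proper learning and for uniform convergence, a small sample complexity itself supplies the boundedness that Theorem 6 requires.

### 5.1 Learning Rate Lower Bound

**Theorem 13** *Let $0<\epsilon\le c$ and $d\ge(k/\epsilon)^C$, and let $H$ be a relaxation of dimension at most $d^s$.*

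*(a) If $H$ is $d^c$-bounded, then $m(H,\epsilon)\ge c\Lambda\ln(d)/\epsilon^2$.*

*(b) If $H$ contains a predictor with $\|h\|_\infty\le k$, then $m_{\rm p}(H,\epsilon)\ge c\Lambda\ln(d)/\epsilon^2$.*

A proper learner cannot afford very large predictions, because a rare example that it has not seen could penalize them. The next lemma makes this precise.

**Lemma 14** *Let $H$ be a relaxation that contains a predictor with $\|h\|_\infty\le k$. Let $\epsilon\le\frac1{16}$, and suppose that $m=m_{\rm p}(H,\epsilon)$ is finite. Then $2H=\{2h:h\in H\}$ is a $96(k+1)m$-bounded relaxation.*

**Proof** Fix $S$. Let $P$ be any distribution of examples labeled by $S$, and let $Q$ be any distribution of labeled examples. Let $\hat h$ be the output of the learner on $m$ examples from $P$. Since $H$ contains a witness for $S$, we have $\mathbb E\,\ell_P(\hat h)\le\epsilon$.

Under the mixture $(1-\frac1{2m})P+\frac1{2m}Q$, the expected loss of the learner is at most $k+\frac12+\epsilon\le k+1$. With probability at least $\frac12$, a sample from this mixture is drawn entirely from $P$. Since losses are non-negative, $\mathbb E\,\ell_Q(\hat h)\le4(k+1)m$. By Markov's inequality, some $h\in H$ has both $\ell_P(h)\le3\epsilon$ and $\ell_Q(h)\le12(k+1)m$.

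Now consider the finitely many convex functions of $h$
$$4\,\ell\big(x,\mathrm{lab}(x(S)),h\big)\quad\text{and}\quad\frac{\ell(x,y,h)}{48(k+1)m},\qquad x\in\{0,1\}^d,\ y\in\{\pm1\}.$$
We have shown that every convex combination of them has infimum at most $\frac34$ on $H$. By the minimax theorem, a single $h\in H$ makes all of them at most $1$. This $h$ has margin at least $\frac14$ on the formula of $S$, and $\|h\|_\infty\le48(k+1)m$. Hence $2h$ is the required witness. ∎

**Proof (of Theorem 13)** Part (a) follows from Theorem 6 and Proposition 1(c).

For (b), we may assume $m_{\rm p}(H,\epsilon)\le2k^2\ln(d)/\epsilon^2$, since otherwise there is nothing to prove. By Lemma 14, $2H$ is $B$-bounded with $B\le Ck^3\ln(d)/\epsilon^2$. The assumption on $d$, with a large enough exponent, then implies the hypothesis of Theorem 6 for $2H$. So $H$ $\frac14$-shatters $c\Lambda\ln d$ points at level $0$, and Proposition 1(c) completes the proof. ∎

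The distributions in Theorem 13 are noisy. For ERM, the same obstacle appears on data that a formula labels perfectly.

**Corollary 15** *Let $H$ be as in Theorem 6. For every $r$-of-$k$ formula there is a distribution of examples labeled by it with the following property. For every sample of at most $c\Lambda\ln d$ examples, some $h\in H$ has zero empirical loss and classification error at least $\frac12$.*

**Proof** Take the uniform distribution on the shattered set, and choose $c$ so that the sample misses at least half of it. Some $h\in H$ agrees with the formula on the sample, with margin $\frac12$, and disagrees with it on all other points of the set. ∎

### 5.2 Uniform Convergence Lower Bound

The last theorem shows that the gap between learning and uniform convergence found by Sabato et al. persists in every polynomial dimension, already for disjunctions.

**Theorem 16** *Let $0<\epsilon\le c$ and $d\ge(k/\epsilon)^C$. Every relaxation $H$ of dimension at most $d^s$ satisfies*
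$$m_{\rm u}(H,\epsilon)\ge\frac{c\,(\Lambda+k^2/s^2)\ln d}{\epsilon^2}.$$

**Proof** We may assume $m_{\rm u}(H,\epsilon)\le2k^2\ln(d)/\epsilon^2$. By Proposition 1(a), $H$ is then $B$-bounded with $B=2k^2\ln(d)/\epsilon^2$. Hence Theorem 6 and Lemma 7 both apply. Theorem 6 and Proposition 1(b) give the term $\Lambda$.

For the other term, let $D=\lceil10s\rceil$ and $\tau=\lfloor(k-1)/(4D^2)\rfloor$. If $\tau=0$, then $k^2/s^2\le Ck\le C\Lambda$ and we are done. Otherwise $\tau\ge ck/s^2$.

Take $g$ from Lemma 7, and let $f(t)=g(t+1)-g(t)$. Let $\|f\|$ be the maximum of $|f|$ on the real interval $[0,k-1]$. By Eq. (4), $\|f\|\ge f(r-1)\ge\frac12$. Markov's inequality for polynomials gives $|f'|\le2D^2\|f\|/(k-1)$ on this interval.

So on a subinterval of length $(k-1)/(4D^2)$ adjacent to the maximizer, $f$ has constant sign and $|f|\ge\frac14$. This subinterval contains $\tau$ consecutive integers $t_0,\dots,t_0+\tau-1$. Summing $f$ over them gives
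$$|g(t_0+\tau)-g(t_0)|\ge\tau/4 .$$

Apply Lemma 9 to the window with this $t_0$ and $\tau$ and with $q=1$. Take $p_\pm=\frac12\pm\frac1{4\tau}$, $\delta=\frac1{2\tau}$ and $L=\lfloor\frac1{80}\log_2d\rfloor$. Then $g$ realizes two values that differ by at least $\frac18$, on $\lceil k\tau L/25\rceil$ patterns of width at most $2^Lk^8$.

By Lemma 7, $H$ $\frac1{20}$-shatters this many points at the level midway between the two values. Since $k\tau L\ge c(k^2/s^2)\ln d$, Proposition 1(b) gives the remaining term. ∎
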